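# Sharp outlier thresholds for inference in the homoscedastic linear projection model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many outliers are compatible with asymptotically normal estimation in a linear regression with an intercept and a fixed number of regressors. The errors are uncorrelated with the regressors, have a constant conditional second moment and obey a tail bound; their conditional mean need not vanish. Outliers may depend on regressors and errors. For every design with a finite, nonsingular second moment matrix, we give a necessary and sufficient condition for some estimator to have the limit distribution of ordinary least squares (OLS). A weighted $\ell_1$-penalized estimator attains the threshold. With Gaussian regressors and sub-Gaussian errors, the condition of Beyhum (2019) is necessary, logarithm included. With polynomial tails it can be improved by a power of the sample size. For continuous designs and error tails of index above four, we also find the exact threshold for $\sqrt n$-normality with an unrestricted variance. With tail indices $a>2$ for the regressors and $b>2$ for the errors, the two thresholds for a continuous design differ exactly when $b>a+2$. The impossibility results hold at distributions that do not vary with the sample size.

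## 1 Introduction

Beyhum (2019) studies the model
$$y_i=x_i^\top\beta+\alpha_i+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$
The pairs $(x_i,\epsilon_i)$ are i.i.d. with a distribution that does not depend on $n$. The errors satisfy $\mathbb E[x_i\epsilon_i]=0$ and are conditionally homoscedastic. We read the last condition as $\mathbb E[\epsilon_i^2|x_i]=\sigma^2$, which is the form that gives OLS the asymptotic variance $\sigma^2\Sigma^{-1}$, where $\Sigma=\mathbb E[x_ix_i^\top]$. The shift $\alpha_i$ is nonzero with a small probability $p$ and may depend on $(x_i,\epsilon_i)$ in any way.

His main theorem states that a square-root lasso with penalty level $\lambda$ has the limit distribution of OLS when $\sqrt n\,p\lambda\|X\|_\infty\to0$, where $\|X\|_\infty$ is the largest absolute value of a regressor in the sample. For sub-Gaussian data this allows $o(\sqrt n/\log n)$ outliers. If regressors and errors both have tails of index four, it does not allow a single one. We ask how far any estimator can go beyond this condition.

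First, we find the exact threshold for the OLS limit. It is $\sqrt n\,\omega(p)\to0$, for an explicit modulus $\omega$. Beyond it, no asymptotically normal estimator has a variance within a fixed multiple of that of OLS throughout the model. If $T$ bounds the upper quantile function of the errors and the norm of the regressors has a regular upper quantile function $Q$, then
$$\omega(p)\asymp p\,T(p)\,Q\big(pT(p)^2\big).$$
Hölder's inequality would give $Q(p)$ as the last factor. The larger argument comes from homoscedasticity, which prevents large errors from concentrating on the points of highest leverage. With tails of index four, exactly $o(n^{1/5})$ outliers can be tolerated.

Second, we drop the requirement on the variance. For continuous designs and error tails of index above four, the threshold becomes $\sqrt n\min\{\omega(p),pT(p)^2\}\to0$. With Gaussian regressors and sub-Gaussian errors this is still $o(\sqrt n/\log n)$ outliers, so Beyhum's condition cannot be weakened even at the cost of a larger variance. With regressors of tail index four and sub-Gaussian errors, the OLS limit allows $o((n/\log n)^{1/3})$ outliers, while $\sqrt n$-normality allows $o(\sqrt n/\log n)$. A trade-off between variance and robustness therefore survives when the proportion of outliers vanishes.

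Finally, $\omega(p)$ is also a lower bound on the worst-case estimation error, up to a constant, and this order is attained whenever $\omega(p)/p\to\infty$.

The lower bounds use two freedoms of model (1): $\mathbb E[\epsilon_i|x_i]$ may be nonzero, and $\alpha_i$ may depend on $\epsilon_i$. We do not claim them for smaller models, such as the one with independent Gaussian errors.

**Related literature.** One group of papers derives rates under contamination. Dalalyan and Thompson (2019) analyze $\ell_1$-penalization of the shifts for Gaussian data, and Diakonikolas et al. (2026) find minimax rates for Gaussian regression with contaminated responses. Thompson (2020) obtains the term $p\log(1/p)$ for sub-Gaussian errors that may depend on the regressors, and notes that it is optimal up to the logarithm. Closest to our rate result are Bakshi and Prasad (2020) and Oliveira and Resende (2023). Under moment conditions of order $k$, the former obtain $p^{1-1/k}$ for independent errors and $p^{1-2/k}$, with a matching lower bound, for arbitrary errors. For tails of index $k$, our homoscedastic rate $p^{1-2/k+2/k^2}$ lies strictly between the two. The latter bound the effect of contamination through moments of the score $x_i\epsilon_i$, and our upper bound follows the same principle.

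A second group concerns limit distributions. Rieder (1994) treats neighborhoods of radius $n^{-1/2}$ around parametric models. Minsker (2020) proves asymptotic normality of robust risk minimizers, and Beyhum (2020) extends the analysis of (1) to many regressors. We are not aware of earlier necessary conditions for the homoscedastic model, or of a separation between the two thresholds.

Several of our tools are borrowed. The first estimator is a bounded-influence estimator of Hampel–Krasker type (Krasker, 1980), written in penalized form as in She and Owen (2011). Second moments are used to estimate regression coefficients by Wang and Leblanc (2008) and Lewbel (2012), among others. The lower bounds combine two-point contamination arguments (see Chen et al., 2018) with the random-sign method for lower bounds at a fixed distribution (Antos and Lugosi, 1998).

**Notations.** The Euclidean norm is $|\cdot|$, and $\|f\|_2=\mathbb E[f(x)^2]^{1/2}$. We write $f\asymp g$ when $f/g$ is bounded away from zero and infinity. For a matrix $\Gamma$, $s_{\min}(\Gamma)=\min_{|w|=1}|\Gamma w|$ and $\Gamma^+$ is the pseudo-inverse. The clipping function is $\psi_c(t)=\max\{-c,\min\{t,c\}\}$. An average over the observed sample is denoted by $\mathbb E_n$.

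## 2 Linear regression with homoscedastic errors

### 2.1 Framework

The vector $x\in\mathbb R^K$ has a fixed distribution $F$, which the statistician may know. Its first coordinate is $1$, and $\Sigma$ is finite and positive definite. Put $\mu=\mathbb E[|x|^2]^{1/2}\ge1$, and let $\lambda_0\le1$ be the smallest eigenvalue of $\Sigma$.

A *tail function* is a nonincreasing map $T:(0,1]\to[1,\infty)$ such that $u^\gamma T(u)$ is nondecreasing for some $\gamma\in[0,1/2)$. In particular, $pT(p)^2\to0$ as $p\to0$. The choices $(5+\log(1/u))^{1/2}$, $5+\log(1/u)$ and $u^{-1/b}$ describe sub-Gaussian tails, sub-exponential tails and tails of index $b>2$.

Fix $T$. The model $\mathcal P$ consists of the distributions $P$ of $(x,\epsilon)$ with $x\sim F$ such that, for some $\sigma,C\in(0,\infty)$,
$$\mathbb E[x\epsilon]=0,\qquad \mathbb E[\epsilon^2|x]=\sigma^2,\qquad \mathbb P\big(|\epsilon|>CT(u)\big)\le u\quad\text{for all }u\in(0,1].$$

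The clean sample is $(x_i^\circ,\,x_i^{\circ\top}\beta+\epsilon_i)_{i\le n}$, where the $(x_i^\circ,\epsilon_i)$ are i.i.d. with distribution $P$. Under a *contamination of level $p$*, the observed sample $(x_i,y_i)_{i\le n}$ agrees with the clean one outside a random set $\mathcal O$ with $\mathbb E[\#\mathcal O]\le np$. On $\mathcal O$, everything except the constant regressor is arbitrary. Our upper bounds hold for all such contaminations. Our lower bounds use only *response shifts*, meaning model (1) with i.i.d. triples $(x_i,\epsilon_i,\alpha_i)$ and $\mathbb P(\alpha_i\neq0)\le p$.

Let $p_n\to0$ be a given positive sequence. We call an estimator $\widehat\beta$ *asymptotically normal* if, for every fixed $(\beta,P)\in\mathbb R^K\times\mathcal P$ and all contaminations of levels $p_n$, there is a bounded sequence of covariance matrices $V_n$ such that the Prokhorov distance between the distribution of $\sqrt n(\widehat\beta-\beta)$ and $\mathcal N(0,V_n)$ tends to zero. No uniformity in $(\beta,P)$ is required, and $V_n$ may be singular.

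### 2.2 Estimation procedures

The first estimator makes it cheaper to declare a point of high leverage an outlier:
$$(\widehat\beta_\tau,\widehat\alpha)\in\underset{\bar\beta\in\mathbb R^K,\ \bar\alpha\in\mathbb R^n}{\arg\min}\ \frac12\sum_{i=1}^n(y_i-x_i^\top\bar\beta-\bar\alpha_i)^2+\tau\sum_{i=1}^n\frac{|\bar\alpha_i|}{|x_i|}. \tag{2}$$

The second estimator corrects the first using only bounded regions of the design. Let $m(x)=\mathbb E[\epsilon|x]$. If $m=0$, least squares on a bounded region is valid. If $m\ne0$, homoscedasticity is informative about $\beta$ to first order, because
$$\mathbb E[(\epsilon-x^\top h)^2|x]=\sigma^2-2m(x)x^\top h+(x^\top h)^2 .$$

Enumerate the bounded boxes with rational corners as $I_1,I_2,\dots$, and put $\varphi_J=(1_{I_1},\dots,1_{I_J})^\top$. Fix $R$ with $F(|x|\le R)>0$, and put $z=x1\{|x|\le R\}$. The estimator $\check\beta$ is defined as follows.

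1. Let $\widetilde\beta$ be the solution of (2) with $\tau=n^{1/4}$. Compute $\widehat e_i=\psi_{\zeta_n}(y_i-x_i^\top\widetilde\beta)$, where $\zeta_n^2=T(p_n)\,n^{-1/4}p_n^{-1/2}$.
2. Form the $J\times(K+1)$ matrices $\widehat\Gamma_J=\mathbb E_n[\varphi_J(x)(2\widehat e\,x^\top,\,1)]$. Look for the smallest $J\le\log n$ with $s_{\min}(\widehat\Gamma_J)>n^{-1/8}$.
3. If there is one, let $\check\beta-\widetilde\beta$ be the first $K$ coordinates of $\widehat\Gamma_J^+\mathbb E_n[\varphi_J(x)\widehat e^{\,2}]$. Otherwise, let $\check\beta-\widetilde\beta=\mathbb E_n[zx^\top]^+\mathbb E_n[z\widehat e\,]$.

### 2.3 Assumptions and results

Call a measurable function $g$ *admissible at level $p$* if
$$0\le g\le1,\qquad \mathbb E[g(x)^2]\le p,\qquad \mathbb E[g(x)]\le pT(p).$$
Define
$$\omega(p)=\sup\big\{\mathbb E[|x|g(x)]:\ g\text{ admissible at level }p\big\}.$$
Here $g(x)$ stands for the part of $\mathbb E[|\epsilon|\,|x]$ carried by an event of probability $p$. The first two constraints come from homoscedasticity and the third from the tail bound. Taking $g=p$ and using the Cauchy–Schwarz inequality gives $p\le\omega(p)\le\mu\sqrt p$.

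**Lemma 2.1.** *Let $Q(u)=\inf\{s:F(|x|>s)\le u\}$. If $Q$ is within constant factors of a tail function on $(0,1)$, then $\omega(p)\asymp pT(p)Q(pT(p)^2)$ as $p\to0$.*

Appendix A contains the proof. The first theorem needs no such regularity of $F$.

**Theorem 2.1.** *In the framework of Section 2.1, the following are equivalent.*

*(i) $\sqrt n\,\omega(p_n)\to0$.*

*(ii) Some estimator satisfies $\sqrt n(\widehat\beta-\beta)\xrightarrow{d}\mathcal N(0,\sigma^2\Sigma^{-1})$ for every fixed $(\beta,P)$ and all contaminations of levels $p_n$.*

*(iii) For some $A<\infty$, there is an asymptotically normal estimator for which one can always take $V_n\preceq A\sigma^2\Sigma^{-1}$.*

*Under (i), the estimator (2) with $\tau_n=n^{-1/4}\omega(p_n)^{1/2}/p_n$ satisfies (ii). Moreover, $\mathbb E_n[\min\{(y-x^\top\widehat\beta_{\tau_n})^2,\tau_n\}]$ and $\mathbb E_n[xx^\top1\{|x|^2\le\tau_n\}]$ are consistent for $\sigma^2$ and $\Sigma$.*

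Sufficiency of (i) is proved in Appendix B and necessity in Appendix D. Under (i), the usual Wald tests and confidence sets are therefore valid. To go beyond (i), we need one more condition.

**Assumption 2.1.** *The exponent of $T$ can be taken to satisfy $\gamma<1/4$, and $F(x^\top h=0)=0$ for every $h\ne0$.*

The second part is what we mean by a continuous design. It holds when the nonconstant regressors have a joint density.

**Theorem 2.2.** *If an asymptotically normal estimator exists, then*
$$\sqrt n\,\min\{\omega(p_n),\ p_nT(p_n)^2\}\to0. \tag{3}$$
*Under Assumption 2.1, condition (3) is also sufficient. One may use the estimator of Theorem 2.1 when $\omega(p_n)\le p_nT(p_n)^2$, and $\check\beta$ otherwise.*

See Appendix C for sufficiency and Appendix D for necessity. When (3) holds and (i) fails, Theorem 2.1 shows that the ratio of the variance to that of OLS must be unbounded over $\mathcal P$. The gain is thus a gain at each fixed distribution. The next result confirms that the worst case is governed by $\omega$ alone.

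**Theorem 2.3.** *(i) There is $c>0$ with the following property. For all small $p$, there are $(\beta_+,P_+)$ and $(\beta_-,P_-)$ in $\mathbb R^K\times\mathcal P$, with $\sigma^2=1/2$, $C=2$ and $|\beta_+-\beta_-|\ge c\,\omega(p)$, that give the same distribution of the observations under suitable response shifts of level $p$.*

*(ii) Suppose that $\omega(p)/p\to\infty$ as $p\to0$. Fix $C$, and put $C'=2CT(1)/\sqrt{1-2\gamma}$ and $\tau_n=C'\omega(p_n)/p_n$. Then $\widehat\beta_{\tau_n}-\beta=O_P(n^{-1/2}+\omega(p_n))$, uniformly over $\beta$, over the $P\in\mathcal P$ with constant $C$, and over contaminations of level $p_n$.*

Part (i) is proved in Appendix D and part (ii) in Appendix B.

## 3 Computation and examples

### 3.1 Computation

Program (2) is convex, and both of its partial minimizations are explicit. Given $\bar\alpha$, one regresses $y_i-\bar\alpha_i$ on $x_i$. Given $\bar\beta$, one soft-thresholds the $i$th residual at $\tau/|x_i|$. The estimator $\check\beta$ adds only linear algebra on matrices with $O(\log n)$ rows. Both estimators are tuned with $p_n$ and information on the tails, and we make no claim of adaptivity.

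### 3.2 Examples

Each entry of Table 1 is a sequence $N_n$ such that the relevant condition is equivalent to $np_n=o(N_n)$. Regressors of index $a>2$ satisfy $F(|x|>s)\asymp s^{-a}$ for large $s$. Beyhum's condition is evaluated with $\lambda$ of order $T(1/n)$ and $\|X\|_\infty$ of order $Q(1/n)$. The last two columns follow from Lemma 2.1 and Theorems 2.1 and 2.2.

| Regressors | Errors | Beyhum (2019) | OLS variance (sharp) | Any variance (sharp) |
|---|---|---|---|---|
| bounded | sub-Gaussian | $\sqrt{n/\log n}$ | $\sqrt{n/\log n}$ | $\sqrt{n/\log n}$ |
| Gaussian | sub-Gaussian | $\sqrt n/\log n$ | $\sqrt n/\log n$ | $\sqrt n/\log n$ |
| Gaussian | sub-exponential | $\sqrt n/(\log n)^{3/2}$ | $\sqrt n/(\log n)^{3/2}$ | $\sqrt n/(\log n)^{3/2}$ |
| index $a$ | sub-Gaussian | $n^{\frac12-\frac1a}/\sqrt{\log n}$ | $(n/\log n)^{\frac{a-2}{2a-2}}$ | $\sqrt n/\log n$ |
| index $a$ | index $b$ | $n^{\frac12-\frac1a-\frac1b}$ | $n^{\nu}$ | $n^{\max\{\nu,\frac{b-4}{2b-4}\}}$ |

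*Table 1. Tolerable numbers of outliers. Where the last column exceeds the previous one, the design is assumed continuous.*

In the last row,
$$\omega(p)\asymp p^{1-\frac1a-\frac1b+\frac2{ab}},\qquad pT(p)^2=p^{1-\frac2b},\qquad \nu=\frac{(a-2)(b-2)}{2(ab-a-b+2)}.$$
Hence $pT(p)^2=o(\omega(p))$ exactly when $b>a+2$. In that case $\gamma=1/b<1/4$, as Assumption 2.1 requires. When $b\le a+2$, condition (3) reduces to condition (i) of Theorem 2.1.

## References

Antos, A. and Lugosi, G. (1998). Strong minimax lower bounds for learning. *Machine Learning* 30, 31–56.

Bakshi, A. and Prasad, A. (2020). Robust linear regression: optimal rates in polynomial time. arXiv:2007.01394.

Beyhum, J. (2019). Inference robust to outliers with $\ell_1$-norm penalization. arXiv:1906.01302.

Beyhum, J. (2020). High-dimensional inference robust to outliers with $\ell_1$-norm penalization. arXiv:2012.14118.

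Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics* 46, 1932–1960.

Dalalyan, A. and Thompson, P. (2019). Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's M-estimator. arXiv:1904.06288.

Diakonikolas, I., Gao, C., Kane, D., Pensia, A. and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.

Krasker, W. (1980). Estimation in linear regression models with disparate data points. *Econometrica* 48, 1333–1346.

Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. *Journal of Business & Economic Statistics* 30, 67–80.

Minsker, S. (2020). Asymptotic normality of robust risk minimizers. arXiv:2004.02328.

Oliveira, R. and Resende, L. (2023). Trimmed sample means for robust uniform mean estimation and regression. arXiv:2302.06710.

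Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* 7, 186–199.

Rieder, H. (1994). *Robust Asymptotic Statistics*. Springer.

She, Y. and Owen, A. (2011). Outlier detection using nonconvex penalized regression. *Journal of the American Statistical Association* 106, 626–639.

Thompson, P. (2020). Outlier-robust sparse/low-rank least-squares regression and robust matrix completion. arXiv:2012.06750.

Wang, L. and Leblanc, A. (2008). Second-order nonlinear least squares estimation. *Annals of the Institute of Statistical Mathematics* 60, 883–900.

# Appendices

## A Properties of the modulus

For $u\le p$ we have $T(u)\le T(p)(p/u)^\gamma$. The upper quantile function of $|\epsilon|$ is at most $CT$. So, for $r>0$ with $r\gamma<1$ and any event $\mathcal E$ of probability at most $p$,
$$\mathbb E[|\epsilon|^r1_{\mathcal E}]\le C^r\int_0^pT(u)^r\,du\le\frac{C^r\,pT(p)^r}{1-r\gamma}. \tag{4}$$
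Taking $r=2$ and $p=1$ shows that the constant $C'$ of Theorem 2.3 satisfies $C'\ge\max\{\sigma,2C\}$.

### A.1 Proof of Lemma 2.1

Write $T=T(p)$, and take $p$ so small that $u=pT^2<1$. For admissible $g$, the bound $|x|\le Q(u)+(|x|-Q(u))_+$ and the Cauchy–Schwarz inequality give
$$\mathbb E[|x|g]\le pTQ(u)+\Big(p\int_0^uQ(t)^2\,dt\Big)^{1/2}.$$
As in (4), the integral is $O(uQ(u)^2)$. Since $\sqrt{pu}=pT$, the upper bound follows.

Conversely, $u'=F(|x|\ge Q(u))\ge u$. The function $g=(pT/u')1\{|x|\ge Q(u)\}$ satisfies $g\le1/T$ and $\mathbb E[g]=pT$, so it is admissible. It gives $\omega(p)\ge pTQ(u)$. $\square$

### A.2 Truncation of the score

Put $B(\tau)=\mathbb E[|x\epsilon|1\{|x\epsilon|>\tau\}]$.

**Lemma A.1.** *If $\tau\ge C'\omega(p)/p$, then $B(\tau)\le C'\omega(p)$.*

**Proof.** Let $\mathcal E$ be an event of probability at most $p$, possibly on an enlarged probability space. Put $g(x)=\mathbb E[|\epsilon|1_{\mathcal E}|x]/C'$. Homoscedasticity and the conditional Cauchy–Schwarz inequality give $g^2\le\mathbb P(\mathcal E|x)$, and (4) gives $\mathbb E[g]\le pT(p)$. Thus $g$ is admissible, and
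$$\mathbb E[|x\epsilon|1_{\mathcal E}]\le C'\omega(p).$$
If $\{|x\epsilon|>\tau\}$ had probability above $p$, a sub-event of probability exactly $p$ would give $\tau p<C'\omega(p)$, a contradiction. We may therefore take $\mathcal E=\{|x\epsilon|>\tau\}$. $\square$

## B Analysis of the penalized estimator

### B.1 Expansion

**Lemma B.1.** *Let $\tau_n\to\infty$ and $r_n=n^{-1/2}+p_n\tau_n+B(\tau_n)\to0$. Then $\widehat\beta_{\tau_n}-\beta=O_P(r_n)$. This remains true when $(\beta,P)$ varies with $n$ and $\sigma$ stays bounded. If $P$ is fixed and $\sqrt n\,r_n\to1$, then*
$$\sqrt n(\widehat\beta_{\tau_n}-\beta)=\Sigma^{-1}\frac1{\sqrt n}\sum_{i=1}^nx_i^\circ\epsilon_i+o_P(1).$$

**Proof.** We drop the index of $\tau_n$ and $r_n$. Let $\ell_c(t)=\int_0^t\psi_c$ be Huber's loss. Minimizing (2) over $\bar\alpha$ leaves
$$L(\bar\beta)=\sum_i\ell_{\tau/|x_i|}(y_i-x_i^\top\bar\beta).$$
Each summand is convex and $\tau$-Lipschitz in $\bar\beta$. Let $Z_n(w)=\{L(\beta+rw)-L(\beta)\}/(nr^2)$, and let $Z_n^\circ$ be the same function for the clean sample. Then
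$$|Z_n(w)-Z_n^\circ(w)|\le\frac{2\tau\,\#\mathcal O}{nr}|w|=O_P(p_n\tau/r)\,|w|. \tag{5}$$

Put $U_n=(nr)^{-1}\sum_ix_i^\circ\psi_{\tau/|x_i^\circ|}(\epsilon_i)$. We have
$$|x\psi_{\tau/|x|}(\epsilon)-x\epsilon|\le|x\epsilon|1\{|x\epsilon|>\tau\}. \tag{6}$$
Since $\mathbb E[x\epsilon]=0$ and $\mathbb E|x\epsilon|^2=\sigma^2\mu^2$, it follows that $\mathbb E|U_n|\le(B(\tau)+\sigma\mu n^{-1/2})/r=O(1)$.

The remainder $\ell_c(t-d)-\ell_c(t)+d\psi_c(t)$ lies in $[0,d^2/2]$, and equals $d^2/2$ when $|t|+|d|\le c$. Hence, for $r\le1$, the expected absolute difference between $Z_n^\circ(w)+w^\top U_n$ and $(2n)^{-1}\sum_i(x_i^{\circ\top}w)^2$ is at most
$$\mathbb E\Big[(x^\top w)^2\big(1\{|x|^2|w|>\tau/2\}+\min\{1,4\sigma^2|x|^2/\tau^2\}\big)\Big].$$
Here we used Chebyshev's inequality conditionally on $x$. The bound tends to zero by dominated convergence.

Random convex functions on $\mathbb R^K$ that converge pointwise in probability to a finite deterministic function converge uniformly on compact sets in probability (Pollard, 1991). Therefore, uniformly on compact sets,
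$$Z_n^\circ(w)=-w^\top U_n+\tfrac12w^\top\Sigma w+o_P(1). \tag{7}$$
By (5) and (7), $Z_n$ is positive on a sphere of large fixed radius with probability as close to one as desired for large $n$. As $Z_n(0)=0$, convexity places every minimizer inside that sphere. This proves the rate.

If $\sqrt n\,r\to1$, then $p_n\tau/r\to0$, so (7) also holds for $Z_n$. Its minimizers are thus $\Sigma^{-1}U_n+o_P(1)$. By (6), the vector $\sqrt n\,rU_n-n^{-1/2}\sum_ix_i^\circ\epsilon_i$ has a mean of norm at most $\sqrt nB(\tau)\to0$. Its total variance is at most $\mathbb E[|x\epsilon|^21\{|x\epsilon|>\tau\}]\to0$. The expansion follows. $\square$

### B.2 Proof of sufficiency in Theorem 2.1 and of Theorem 2.3(ii)

Under condition (i) of Theorem 2.1, the stated $\tau_n$ satisfies $\sqrt n\,p_n\tau_n\to0$ and $p_n\tau_n/\omega(p_n)\to\infty$. In particular, $\tau_n\to\infty$. Lemma A.1 gives $\sqrt nB(\tau_n)\to0$. Lemma B.1 and the central limit theorem now give (ii), because $\mathbb E[\epsilon^2xx^\top]=\sigma^2\Sigma$. Clearly (ii) implies (iii).

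Replacing the observed sample by the clean one, with $\widehat\beta_{\tau_n}$ held fixed, changes the estimators of $\sigma^2$ and $\Sigma$ by $O_P(p_n\tau_n)=o_P(1)$. Replacing $\widehat\beta_{\tau_n}$ by $\beta$ then changes the square root of the first by at most $|\widehat\beta_{\tau_n}-\beta|(n^{-1}\sum_i|x_i^\circ|^2)^{1/2}=o_P(1)$. Removing the truncations has vanishing expected effect, and the law of large numbers gives consistency.

For Theorem 2.3(ii), Lemma A.1 gives $r_n\le n^{-1/2}+2C'\omega(p_n)$, and $\sigma\le C'$. Apply the first part of Lemma B.1 along an arbitrary sequence of parameters and contaminations. $\square$

## C Proof of sufficiency in Theorem 2.2

Appendix B covers the sample sizes with $\omega(p_n)\le p_nT(p_n)^2$. Along the others, $\sqrt n\,p_nT(p_n)^2\to0$. It suffices to show that $\sqrt n(\check\beta-\beta)$ has a centered normal limit along them. Write $\mathbb E_n^\circ$ for averages over the clean sample, and put $\delta=\widetilde\beta-\beta$.

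### C.1 Moments of the clipped residuals

We have $p_n=o(n^{-1/2})$. Also $B(\tau)=o(1/\tau)$, since $\mathbb E|x\epsilon|^2<\infty$. Lemma B.1 therefore gives $\delta=o_P(n^{-1/4})$.

The definition of $\zeta_n$ gives $\zeta_n/T(p_n)\to\infty$ and $\sqrt n\,p_n\zeta_n^2\to0$. Thus $\mathbb P(|\epsilon|>\zeta_n/2)\le p_n$ eventually, and (4) yields
$$\mathbb E[\epsilon^21\{|\epsilon|>\zeta_n/2\}]=o(n^{-1/2}). \tag{8}$$
For any fixed bounded function $\phi$ of $x$ with bounded support, we claim that
$$\begin{aligned}
\mathbb E_n[\phi]&=\mathbb E_n^\circ[\phi]+o_P(n^{-1/2}),\\
\mathbb E_n[\phi\widehat e\,]&=\mathbb E_n^\circ[\phi\epsilon]-\mathbb E[\phi x^\top]\delta+o_P(n^{-1/2}),\\
\mathbb E_n[\phi\widehat e^{\,2}]&=\mathbb E_n^\circ[\phi\epsilon^2]-2\mathbb E[\phi\epsilon x^\top]\delta+o_P(n^{-1/2}).
\end{aligned}\tag{9}$$

First, passing to the clean sample costs $O_P(p_n\zeta_n^2)$. Next, with probability tending to one, $|x^\top\delta|\le1\le\zeta_n/2$ on the support of $\phi$. Clipping then affects only observations with $|\epsilon|>\zeta_n/2$, and changes each summand by at most $4\epsilon^2\sup|\phi|$. By (8) we may replace $\widehat e$ by $\epsilon-x^\top\delta$. Finally, expand in $\delta$. The coefficients of the linear terms are within $O_P(n^{-1/2})$ of their expectations, and $|\delta|^2=o_P(n^{-1/2})$. This proves (9).

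### C.2 The case where $m=0$ almost surely

By the Lipschitz property of $\psi_{\zeta_n}$, simultaneously for all $j$,
$$\big|\mathbb E_n[1_{I_j}\widehat e\,]-\mathbb E_n^\circ[1_{I_j}\epsilon]\big|\le\frac{2\zeta_n\#\mathcal O}n+|\delta|\,\mathbb E_n^\circ|x|+\mathbb E_n^\circ[|\epsilon|1\{|\epsilon|>\zeta_n\}]=o_P(n^{-1/4}).$$
Each $\mathbb E_n^\circ[1_{I_j}\epsilon]$ is centered, with variance at most $\sigma^2/n$. The first column of $\widehat\Gamma_J$ is $2\mathbb E_n[\varphi_J\widehat e\,]$, and its norm bounds $s_{\min}(\widehat\Gamma_J)$. Therefore
$$\max_{J\le\log n}s_{\min}(\widehat\Gamma_J)=o_P\big(n^{-1/4}\sqrt{\log n}\big),$$
and with probability tending to one no $J$ is selected.

The matrix $\mathbb E[zx^\top]$ is positive definite by Assumption 2.1. From (9),
$$\check\beta-\beta=\mathbb E[zx^\top]^{-1}\mathbb E_n^\circ[z\epsilon]+o_P(n^{-1/2}).$$
Since $\mathbb E[z\epsilon]=0$, the central limit theorem applies.

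### C.3 The case where $m\neq0$ with positive probability

Let $\Gamma_J=\mathbb E[\varphi_J(x)(2\epsilon x^\top,1)]$. Suppose that $(h^\top,s)^\top$ belongs to the kernel of every $\Gamma_J$. The integrable function $2m(x)x^\top h+s$ then has integral zero on every rational box, so it vanishes almost surely. Taking expectations and using $\mathbb E[x\,m(x)]=0$ gives $s=0$. Assumption 2.1 then gives $h=0$. The kernels are nested subspaces of $\mathbb R^{K+1}$, so there is a smallest $J_0$ for which $\Gamma_{J_0}$ has full column rank.

By (9), $\widehat\Gamma_J-\Gamma_J=o_P(n^{-1/4})$ for each $J\le J_0$. Hence $J_0$ is selected with probability tending to one. Put $\vartheta=(-\delta^\top,\sigma^2)^\top$. Using (9) and $\delta=o_P(n^{-1/4})$ again,
$$\mathbb E_n[\varphi_{J_0}\widehat e^{\,2}]-\widehat\Gamma_{J_0}\vartheta=\mathbb E_n^\circ[\varphi_{J_0}(\epsilon^2-\sigma^2)]+o_P(n^{-1/2}).$$
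Multiply by $\widehat\Gamma_{J_0}^+$. We find that $\check\beta-\beta$ equals the first $K$ coordinates of
$$\Gamma_{J_0}^+\mathbb E_n^\circ[\varphi_{J_0}(\epsilon^2-\sigma^2)]+o_P(n^{-1/2}).$$
The summands are centered by homoscedasticity. They have finite variance by (4), because $\gamma<1/4$. The central limit theorem completes the proof. $\square$

## D Proofs of the lower bounds

### D.1 A least favorable perturbation

**Lemma D.1.** *There is $c_0>0$, depending only on $F$, such that for each $L<\infty$ and all small enough $p$, some admissible $g$ satisfies $|\mathbb E[xg]|\ge c_0\omega(p)$. If $F$ has bounded support, $g$ can be taken to be the constant $pT(p)$. Otherwise, $g$ can be taken to vanish outside a bounded subset of $\{|x|>L\}$.*

**Proof.** Suppose that $|x|\le\bar x$ almost surely. Then $\omega(p)\le\bar x\,pT(p)$. The constant $g=pT(p)$ is admissible for small $p$, and the first coordinate of $\mathbb E[xg]$ is $pT(p)$.

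Now let the support be unbounded. For any $L'$, the function $pT(p)1\{|x|>L'\}/F(|x|>L')$ is admissible for small $p$. Hence $\omega(p)/(pT(p))\to\infty$.

Take an admissible $g$ with $\mathbb E[|x|g]\ge3\omega(p)/4$. Setting it to zero on $\{|x|\le L\}$ loses at most $LpT(p)=o(\omega(p))$. Setting it to zero outside a large enough ball then leaves at least $\omega(p)/2$. The $2K$ cones $\{\pm x_k\ge|x|/\sqrt K\}$, where $x_k$ is the $k$th coordinate, cover $\mathbb R^K$. Restricting $g$ to the best one gives $|\mathbb E[xg]|\ge\omega(p)/(4K^{3/2})$. $\square$

### D.2 Failure at a fixed distribution

**Lemma D.2.** *Suppose that $\sqrt n\,\omega(p_n)\ge\kappa_0>0$ on an infinite set $\mathbb S$ of sample sizes. There is $M>0$ with the following property. For every estimator $\widehat\beta$ and every $\eta>0$, there are a fixed $(\beta,P)\in\mathbb R^K\times\mathcal P$ with $\sigma^2=1/2$, and response shifts of levels $p_n$, such that*
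$$\limsup_{n\to\infty}\ \max_{k\le K,\ \pm}\ \mathbb P\big(\pm\sqrt n(\widehat\beta_k-\beta_k)\ge M\big)\ge\tfrac12-\eta. \tag{10}$$
*If also $\sqrt n\,p_nT(p_n)^2\ge\kappa_0$ on $\mathbb S$, one can take $\eta=0$.*

**Proof.** We superpose infinitely many perturbations, the $j$th of which is hidden by outliers at a sample size $n_j$. Each one moves $\beta$ and disturbs the conditional second moment. We build two families of distributions, which restore homoscedasticity in different ways.

*Step 1: the stages.* Put
$$\kappa=c_0\kappa_0/16,\qquad H=2\kappa/\lambda_0,\qquad M=\kappa/(\mu^2\sqrt K).$$
Fix $\rho\in(0,1/16]$ with $\rho\le\kappa_0/(96\mu H)$, and let $\rho_j=2^{-j}\rho$. We choose $n_1<n_2<\cdots$ in $\mathbb S$ inductively. Write
$$\pi_j=p_{n_j},\qquad T_j=T(\pi_j),\qquad R_j=\rho_j\sqrt{n_j}/H,\qquad \Sigma_j=\mathbb E[xx^\top1\{|x|\le R_j\}].$$
Let $g_j$ be given by Lemma D.1 at level $\pi_j$. If $F$ has unbounded support, take $L$ larger than $R_1,\dots,R_{j-1}$ and than $|x|$ on the supports of $g_1,\dots,g_{j-1}$. Choose $n_j$ so large that $n_j\ge4n_{j-1}$ and $\pi_j\le\pi_{j-1}/2$ when $j\ge2$, and that
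$$\pi_jT_j^2\le2^{-j},\qquad \Sigma_j\succeq\Sigma/2,\qquad n_jF(|x|>R_j)\le\rho_j,\qquad \big\||x|g_j\big\|_2\le\rho_j. \tag{11}$$
The third condition can be met because $F(|x|>s)=o(s^{-2})$. The fourth can be met because $\mathbb E[|x|^2g^2]\le s^2p+\mathbb E[|x|^21\{|x|>s\}]$ for every $s$ and every $g$ admissible at level $p$.

Let $\theta_j=\kappa/(\sqrt{n_j}\,|\mathbb E[xg_j]|)\le1/16$, and define
$$f_j=\theta_jg_j,\qquad t_j=\frac1{g_j+1/T_j},\qquad q_j=\frac{f_j}{t_j},\qquad h_j=\Sigma_j^{-1}\mathbb E[xf_j],\qquad s_j=x^\top h_j1\{|x|\le R_j\}.$$
Here $h_j$ is a vector and the other four are functions of $x$. Admissibility, (11) and $|\mathbb E[xf_j]|=\kappa/\sqrt{n_j}$ give
$$t_j\le T_j,\qquad \mathbb E[q_j]\le\frac{\pi_j}8,\qquad \frac{M\sqrt K}{\sqrt{n_j}}\le|h_j|\le\frac H{\sqrt{n_j}},\qquad |s_j|\le\rho_j. \tag{12}$$
Moreover, $q_j\le2f_j$ and $q_jt_j^2\le\min\{1,g_jT_j\}/16$. In the unbounded case the $g_j$ have disjoint supports. In the bounded case $g_j\le g_jT_j\le2^{-j}$. In both cases, for all $x$,
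$$\sum_jf_j\le\frac1{16},\qquad \sum_jq_j\le\frac18,\qquad W:=\sum_jq_jt_j^2\le\frac1{16}. \tag{13}$$

*Step 2: the disturbance of the second moment.* For a sequence of signs $\xi=(\xi_j)_{j\ge1}$, put
$$G_j=\sum_{l\le j}\xi_lf_l,\qquad S_j=\sum_{l\le j}\xi_ls_l,$$
with $G_0=S_0=0$ and limits $G$ and $S$. The $j$th increment of $2G_jS_j-S_j^2$ is
$$d_j=2\xi_jf_jS_{j-1}+\xi_js_j(2G_j-S_j-S_{j-1}).$$
It depends only on $\xi_1,\dots,\xi_j$, and $\sum_jd_j=2GS-S^2$. Its absolute value is at most
$$D_j=2f_j\sum_{l<j}|s_l|+2\rho|s_j|+2|s_j|\sum_{l\le j}f_l,$$
which does not depend on $\xi$. We claim that
$$\sum_jD_j\le\frac1{32},\qquad \|D_j\|_2\le\frac{6\rho\mu H}{\sqrt{n_j}}. \tag{14}$$
The first bound follows from (12), (13) and $\rho\le1/16$. For the second, the first term of $D_j$ vanishes in the unbounded case, by the choice of $L$. In the bounded case $f_j$ is constant and equals the first coordinate of $\mathbb E[xf_j]$, so $f_j\le H/\sqrt{n_j}$. For the other two terms, use $|s_j|\le H|x|/\sqrt{n_j}$ and the last condition in (11). Each of the three terms has norm at most $2\rho\mu H/\sqrt{n_j}$.

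*Step 3: the two families.* Given $x$, draw $e$ from the following labeled atoms, whose locations may coincide.

- **Family I.** For each $j$, there is mass $q_j$ at $\xi_jt_j$. There is mass $v/2$ at each of $\pm1$, where $v=\frac12-W+\sum_jd_j$. The remaining mass is at $0$.
- **Family II**, used under the additional hypothesis. For each $j$, there is mass $q_j$ at $\xi_jt_j$, and mass $(D_j+d_j)/(2T_j^2)$ at each of $\pm T_j$. There is mass $v/2$ at each of $\pm1$, where $v=\frac12-W-\sum_jD_j$. The remaining mass is at $0$.

By (13) and (14), both $v$ and the mass at $0$ are at least $1/4$. In both families,
$$\mathbb E[e|x]=G,\qquad \mathbb E[e^2|x]=\tfrac12+2GS-S^2 .$$
Set $\epsilon=e-S$ and $\beta_\xi=\sum_j\xi_jh_j$. Then
$$\mathbb E[\epsilon^2|x]=\tfrac12,\qquad \mathbb E[x\epsilon]=\sum_j\xi_j\big(\mathbb E[xf_j]-\Sigma_jh_j\big)=0.$$

Call the atoms indexed by $j$ the atoms of stage $j$. They lie in $[-T_j,T_j]$ and have total probability at most $\pi_j/4$. This follows from (12) and, in Family II, from
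$$\frac{\mathbb E[D_j+d_j]}{T_j^2}\le\frac{12\rho\mu H}{\sqrt{n_j}\,T_j^2}\le\frac{12\rho\mu H}{\kappa_0}\,\pi_j\le\frac{\pi_j}8 .$$
If $|\epsilon|>2T(u)$, then $|e|>T(u)\ge1$. So $e$ comes from a stage with $T_j>T(u)$, and hence with $\pi_j<u$. This has probability at most $\sum_{j:\pi_j<u}\pi_j/4\le u$. The distribution $P_\xi$ of $(x,\epsilon)$ thus belongs to $\mathcal P$, with $C=2$.

*Step 4: the outliers.* At sample size $n_j$, set $\alpha=-e$ if $e$ comes from a stage $l\ge j$, and $\alpha=0$ otherwise. Then $\mathbb P(\alpha\ne0)\le\pi_j/2$. At all other sample sizes set $\alpha=0$. With $e^*=e+\alpha$, the observed response is
$$y=e^*+\sum_l\xi_l\,x^\top h_l1\{|x|>R_l\}. \tag{15}$$

Let $\xi'$ be $\xi$ with its $j$th sign reversed. We bound the total variation distance between the two samples of size $n_j$. The maps (15) for $\xi$ and $\xi'$ agree when $|x|\le R_j$. By (11), the distance is therefore at most $\rho_j$ plus the distance between the two samples of $(x,e^*)$.

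The atoms of stages $l<j$ have the same locations and masses under $\xi$ and $\xi'$. In Family II, $v$ is also the same, so $(x,e^*)$ has the same distribution.

In Family I, $v$ changes by a function $\Delta$, and the mass at $0$ changes by $-\Delta$. By (14) and $n_{l+1}\ge4n_l$,
$$\|\Delta\|_2\le2\sum_{l\ge j}\|D_l\|_2\le24\rho\mu H/\sqrt{n_j}.$$
Both masses are at least $1/4$. So the squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dP'})^2$ for one observation is at most $2\|\Delta\|_2^2$. This quantity is subadditive over products, and its square root bounds total variation.

The distance between the observed samples is thus at most
$$\eta_j=\rho_j+34\rho\mu H\quad\text{in Family I},\qquad \eta_j=\rho_j\quad\text{in Family II}.$$

*Step 5: selecting one distribution.* Let $a_j(\xi)$ be the maximum in (10) at $n=n_j$ under $(\beta_\xi,P_\xi)$. By (12), $\beta_\xi$ and $\beta_{\xi'}$ differ by at least $2M/\sqrt{n_j}$ in some coordinate $k$. Comparing $\widehat\beta_k$ with the midpoint of the two values gives
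$$a_j(\xi)+a_j(\xi')\ge1-\eta_j .$$
Now draw the signs independently and uniformly. Then $\mathbb E[a_j(\xi)]\ge(1-\eta_j)/2$. Since $a_j\le1$, Fatou's lemma gives
$$\mathbb E\big[\limsup_ja_j(\xi)\big]\ge\tfrac12-\tfrac12\lim_j\eta_j .$$
Some $\xi$ attains at least this expectation. In Family II the right side is $1/2$. In Family I it is $1/2-17\rho\mu H$, which exceeds $1/2-\eta$ for small $\rho$. The constant $M$ does not depend on $\rho$. $\square$

### D.3 Proof of necessity in Theorems 2.1 and 2.2

Suppose that $\widehat\beta$ is asymptotically normal, with $V_n\preceq\bar vI_K$ for some $\bar v>0$ at the distribution and contaminations considered. Then the left side of (10) is at most $\Phi(-M/\sqrt{\bar v})<1/2$, where $\Phi$ is the standard normal distribution function.

Assume that (iii) of Theorem 2.1 holds and (i) fails. Lemma D.2 applies, and $\bar v=A/(2\lambda_0)$ works for every distribution it produces. Taking $\eta<1/2-\Phi(-M/\sqrt{\bar v})$ gives a contradiction. So (iii) implies (i).

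If (3) fails, Lemma D.2 applies with $\eta=0$. This contradicts asymptotic normality whatever the finite value of $\bar v$. $\square$

### D.4 Proof of Theorem 2.3(i)

Use Family I with a single stage. Take $g$ from Lemma D.1 at level $p$ with $L=1$, and put $\theta=1/16$ and $R=\lambda_0/(2\mu\sqrt p)$. For small $p$, we have $\mathbb E[xx^\top1\{|x|\le R\}]\succeq\Sigma/2$ and $F(|x|>R)\le p/2$. Define $f,t,q,h,s$ as in Step 1. Then
$$\frac{c_0\,\omega(p)}{16\mu^2}\le|h|\le\frac{\mu\sqrt p}{8\lambda_0},\qquad |s|\le\frac1{16}.$$
As in Step 3, the signs $\xi=\pm1$ give two distributions in $\mathcal P$ with $\sigma^2=1/2$, $C=2$ and $\beta_\pm=\pm h$. Here $v=\frac12-qt^2+2fs-s^2$ does not depend on $\xi$. Set
$$\alpha=-e\,1\{e\text{ comes from stage }1\}-\xi\,x^\top h\,1\{|x|>R\}.$$
Then $\mathbb P(\alpha\neq0)\le p/8+p/2\le p$. For either sign, the observed response given $x$ has mass $v/2$ at each of $\pm1$ and mass $1-v$ at $0$. The two observed distributions coincide, which proves the claim with $c=c_0/(8\mu^2)$. $\square$
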